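# The Atomic Minimum Tollbooth Problem is Hard to Approximate on Series-Parallel Networks, Even When the Optimum is Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum tollbooth problem asks for tolls on as few edges as possible that turn a social optimum of a network congestion game into a pure Nash equilibrium. For atomic games, Nickerl proved it **NP**-hard, and **W[2]**-hard in the number of tollbooths. His games have many source-sink pairs and a social optimum that is itself hard to find.

We prove hardness of approximation for symmetric games with linear costs on series-parallel graphs with $m$ edges, even if the social optimum to be implemented is given. For every $\varepsilon>0$, the factor $m^{1-\varepsilon}$ is **NP**-hard, and it is **W[2]**-hard under randomized reductions. Every factor that is a computable function of the number of tollbooths is **W[2]**-hard under deterministic reductions. For a given state, the exponent is optimal, and the exact problem on symmetric series-parallel games with unary costs is **W[2]**-complete. We also give a counterexample to the polynomial time algorithm that Nickerl proposed for series-parallel graphs. Finally, on general graphs with binary costs and no given state, the problem is $\Delta_2^p$-complete, even for symmetric games and zero tollbooths.

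## 1 Introduction

Every congestion game has a pure Nash equilibrium (Rosenthal [15]), but equilibria can be considerably more expensive than a social optimum [5, 16]. In a network, tolls can steer the players towards a better state. For symmetric atomic games, Fotakis and Spirakis [7] efficiently compute tolls under which an optimum is an equilibrium. Since every tolled edge needs equipment, it is natural to ask for few of them. This is the minimum tollbooth problem (**MINTB**) of Hearn and Ramana [10].

For non-atomic games, Bai, Hearn, and Lawphongpanich [2] proved **NP**-hardness with several commodities. Basu, Lianeas, and Nikolova [3] take the optimal flow as part of the input. They show that a factor below $1.1377$ is **NP**-hard for one commodity, and they solve the series-parallel case in polynomial time.

In an atomic game there are three tasks: finding optimal congestions, splitting them into paths for the players, and placing the tolls. Nickerl [14, Theorem 1] proved that atomic **MINTB** is **NP**-hard and **W[2]**-hard. His reduction rests on the first task, which Brand et al. [4] study in detail. The second task is hard as well. Hoefer and Skopalik [11, Theorem 14] show that it is **NP**-hard to decide whether some social optimum of a symmetric linear series-parallel game is an equilibrium. This already excludes every approximation factor when the state has to be found. Both constructions become easy once the right state is known. For the third task, [14, Theorem 2] claims an $\mathcal O(m^3)$ algorithm on series-parallel graphs.

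**Contribution:** We show that the third task is hard on its own, for symmetric games on series-parallel graphs with costs $c_e(x)=a_ex$. In the non-atomic model, such costs need no tolls at all [16]. Suppose that a social optimum is supplied, and that either it can be implemented with $k$ tollbooths or every social optimum needs more than $K$. By Theorem 2, telling these cases apart is

- **NP**-hard for $k=m^{\varepsilon}$ and $K=m^{1-\varepsilon}$,
- **W[2]**-hard with parameter $k$ for $K=g(k)$, where $g$ is any computable function,
- **W[2]**-hard with parameter $k$ for $K=m^{1-\varepsilon}$, under randomized reductions.

If only the supplied state is to be implemented, polynomially bounded costs suffice. Hence Theorem 2 of [14] is false unless **P** = **NP**. We also exhibit a game with 15 edges on which its algorithm fails.

For the unrestricted problem we raise **NP**-hardness to completeness for $\Delta_2^p=\mathbf P^{\mathbf{NP}}$ (Theorem 3). For a given state we prove two upper bounds (Theorem 4): an $\mathcal O(m/\log m)$-approximation in every game, and membership in **W[2]** for symmetric series-parallel games with unary costs.

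The central step lets the players of one series-parallel game enforce a system of linear inequalities on the tolls. It starts from a chain of link pairs with a bypass, the shape used in [11]. The remaining work concerns sparse solutions of linear systems, whose approximability was studied by Amaldi and Kann [1]. For this we combine the relaxations of Sherali and Adams [17], folded Reed–Solomon codes [8] with the interpolation argument of [9], and lossless expanders [18]. Nearly linear gaps from dispersers go back to Umans [19] and to [18], and tables of polynomial encodings give such a gap for low-weight codewords in [20]. For set cover, **W[2]**-hardness of constant factors is due to Lin et al. [13]. We prove all the gap statements that we use.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $z(A)=\sum_{j\in A}z_j$. The model is that of [14].

**Definition 1.** An *atomic network congestion game* $\Gamma$ consists of an undirected graph with $m$ edges, a non-negative, non-decreasing cost function $c_e$ for each edge, and finitely many players with a source and a sink each. Parallel edges are allowed. A *state* $S$ assigns to each player a simple path between his terminals. If $n_e(S)$ players use $e$, each of them pays $c_e(n_e(S))$ for it. A *social optimum* minimizes the sum of all payments. In a *pure Nash equilibrium*, no player can lower his payment by changing his path. The game is *symmetric* if all players have the same source $s$ and sink $t$.

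**Definition 2.** A toll vector $\theta\ge0$ *implements* $S$ if $S$ is a pure Nash equilibrium for the costs $c_e+\theta_e$. Let $\tau(\Gamma,S)$ be the least number of positive entries of such a vector. **MINTB** asks for tolls attaining $\tau(\Gamma)$, the minimum of $\tau(\Gamma,S)$ over all social optima $S$ of the untolled game.

**Definition 3.** A graph with two terminals is *series-parallel* if it is a single edge or a series or parallel composition of series-parallel graphs. The compositions form its *parse tree*. A symmetric game on such a graph is played between its terminals. A *linear instance* is a pair $(\Gamma,S)$, where $\Gamma$ is such a game with $c_e(x)=a_ex$ for positive integer *slopes* $a_e$, and $S$ is a social optimum of $\Gamma$.

For a fixed state, let $l(e)=c_e(n_e(S))$ and $l^+(e)=c_e(n_e(S)+1)$. The *entry cost* $\lambda^\theta(H)$ of a component $H$ of the parse tree is the distance between its terminals within $H$ under the lengths $l^+(e)+\theta_e$.

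**Lemma 1.** *In a symmetric game on a series-parallel graph, $\theta$ implements $S$ if and only if the following holds at every parallel composition: a player who uses one branch pays there, tolls included, at most the entry cost of each other branch.*

*Proof.* If the condition fails, the player gains by switching branches. Conversely, a path through a series composition is a concatenation of paths through its components, and a path through a parallel composition stays in one branch. By induction on the parse tree, the condition makes each player's subpath a best response within every component he traverses. ∎

In **hitting set** we are given a family $\mathcal C$ of subsets of a set $V$ and a number $k\ge1$. The question is whether some set of at most $k$ elements meets every $C\in\mathcal C$. This problem is **NP**-hard, and **W[2]**-complete with parameter $k$ [6].

## 3 Atomic MINTB is Hard on Series-Parallel Graphs

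**Definition 4.** A *table system* $\mathcal T$ has variables $z_1,\dots,z_d$, partitioned into $\kappa$ nonempty *tables*. Its constraints have the form $z(A)\le z(B)$, where no table meets both $A$ and $B$. A *solution* is a vector $z\ge0$ that satisfies the constraints and sums to $1$ on every table. The *size* $N$ is the number of variables plus the number of constraints. We write $\sigma(\mathcal T)$ for the least number of positive entries of a solution, and $\sigma(\mathcal T)=\infty$ if there is no solution.

We turn $\mathcal T$ into a game $\Gamma$ with a state $S$ and an edge $e_j$ for every variable. The construction uses numbers $w_1,\dots,w_d$. In the *unary version* $w_j=0$, and in the *binary version* $w_j=\kappa2^j$. We aim at four properties.

I) $S$ is a social optimum, and all social optima have the same congestions.

II) If $z$ is a solution, the tolls $\theta_{e_j}=z_j$, with no other tolls, implement $S$.

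III) If $\theta$ implements $S$ with at most $N$ tollbooths, then $z_j=\theta_{e_j}$ is a solution.

IV) In the binary version, every social optimum that can be implemented with at most $N$ tollbooths equals $S$ up to renaming the players.

First we express $\mathcal T$ by *rows* $(A_i,b_i)$, which stand for $z(A_i)\le b_i$. Every table $A$ gives the row $(A,1)$. For a constraint $z(A)\le z(B)$, let $U$ be the union of the tables that meet $B$, and let $b$ be their number. The constraint gives the row $(A\cup(U\setminus B),b)$. A vector $z\ge0$ is then a solution exactly if it satisfies all rows and $z([d])\ge\kappa$.

Let $p\le N$ be the number of these rows. We add the rows $([d]\setminus A_i,\kappa)$ for $i\in[p]$ and the row $([d],\kappa)$, all of which are redundant. Now there are $n=2p+1$ rows, all have $0\le b_i\le\kappa$, and every variable occurs in exactly $p+1$ of them.

**The chain.** Put $R=\kappa+(p+2)w([d])+1$ and $\Lambda=p(p+1)R$. The graph $G_1$ is a series composition of $d$ stages. Stage $j$ consists of two parallel links, $e_j$ with slope $pR+w_j$ and $\bar e_j$ with slope $(p+1)R$. In $S$, *row player* $i\in[n]$ uses $e_j$ if $j\in A_i$ and $\bar e_j$ otherwise. Thus
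$$l(\bar e_j)=\Lambda,\quad l(e_j)=\Lambda+(p+1)w_j,\quad l^+(e_j)=\Lambda+pR+(p+2)w_j,\quad l^+(\bar e_j)=\Lambda+(p+1)R,$$
and therefore
$$\Lambda=l(\bar e_j)\le l(e_j)<l^+(e_j),\qquad l^+(e_j)+\kappa<l^+(\bar e_j)\le2\Lambda.\tag{1}$$
Row player $i$ pays $\alpha_i=d\Lambda+(p+1)w(A_i)$ on the chain.

**The bypass.** The graph $G_2$ adds a link $f$ in parallel to $G_1$, with slope $\varphi=\kappa+\sum_jl^+(e_j)$. It is used by one further player, player $0$, whose role is to force tolls on the chain. By (1),
$$d\Lambda\le\alpha_i+b_i<\varphi<2d\Lambda\qquad\text{for all }i\in[n].\tag{2}$$

**Offsets and guards.** In series with $G_2$ we place parallel *offset links* $o_0,\dots,o_n$, and player $i$ uses $o_i$. The slope of $o_0$ is $3\varphi$. For $i\ge1$ the slope of $o_i$ is $4\varphi-b_i-\alpha_i$, which lies strictly between $3\varphi$ and $4\varphi$. We call the resulting graph the *main branch*. Without tolls, player $0$ pays $4\varphi$ and row player $i$ pays $4\varphi-b_i$.

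The final graph $G_3$ adds $N+1$ *guard links* in parallel to the main branch. Each has slope $2\varphi$ and carries one player of its own.

**Lemma 2.** *The pair $(\Gamma,S)$ on $G_3$ is a linear instance with properties I)–IV) and $N\le m\le9N$. It can be constructed in polynomial time, and*
$$\min\{\sigma(\mathcal T),N+1\}\le\tau(\Gamma,S)\le\sigma(\mathcal T).$$
*In the unary version all slopes are $\mathcal O(m^4)$. In the binary version the displayed bounds also hold for $\tau(\Gamma)$.*

*Proof.* We have $m=2d+2p+N+4$, and all slopes are $\mathcal O(d\Lambda)$. The bounds on $\tau$ follow from the four properties, which we now verify.

I) Assign a price $\pi_e$ to each edge as follows.

| edge $e$ | slope $a_e$ | $n_e(S)$ | price $\pi_e$ |
|---|---|---|---|
| $e_j$ | $pR+w_j$ | $p+1$ | $2\Lambda$ |
| $\bar e_j$ | $(p+1)R$ | $p$ | $2\Lambda$ |
| $f$ | $\varphi$ | $1$ | $2d\Lambda$ |
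| $o_i$ | in $[3\varphi,4\varphi)$ | $1$ | $4\varphi$ |
| guard | $2\varphi$ | $1$ | $2d\Lambda+4\varphi$ |

All $s$–$t$ paths have the same total price. So the social cost of a state differs by a constant from $\sum_e(a_en_e^2-\pi_en_e)$. Every edge satisfies $|2a_en_e(S)-\pi_e|<a_e$. For $e_j$ this reads $(2p+1)w_j<pR$, which holds since $R>3w_j$. For $f$ and the guards it follows from (2), and for the other edges it is immediate. Hence $n_e(S)$ is the unique integer minimizer of each summand.

II) We check Lemma 1 at each parallel composition.

- In stage $j$ nobody wants to switch, by (1) and $z_j\le\kappa$.
- In $G_2$, row player $i$ pays at most $\alpha_i+b_i<\varphi<l^+(f)$. Player $0$ pays $\varphi$, and by (1) the entry cost of the chain is $\sum_j(l^+(e_j)+z_j)=\varphi$.
- An offset link costs its user less than $4\varphi$ and has entry cost at least $6\varphi$.
- A player in the main branch pays at most $4\varphi$, the entry cost of a guard. A guard player pays $2\varphi$, which is below the entry cost of every other branch.

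III) Some guard is untolled, so every player in the main branch pays at most $4\varphi$. For row player $i$ this gives $z(A_i)\le b_i$. Player $0$ does not prefer the chain, so $\varphi\le\sum_j(l^+(e_j)+z_j)$, that is, $z([d])\ge\kappa$.

IV) By I), the optimum in question has the congestions of $S$. Call the user of $o_i$ player $i$. Again some guard is untolled, so each of these $n+1$ players has untolled cost at most $4\varphi$. The user of $f$ must therefore be player $0$.

The sum of their untolled costs depends only on the congestions and equals $4\varphi(n+1)-\sum_ib_i$. So each of these costs lies in $[4\varphi-n\kappa,4\varphi]$. If player $i\ge1$ uses $e_j$ exactly for $j\in A'_i$, his untolled cost is
$$4\varphi-b_i+(p+1)\big(w(A_i')-w(A_i)\big).$$
If $A_i'\ne A_i$, the last term has absolute value at least $2\kappa(p+1)>n\kappa$. This is impossible, because $4\varphi-b_i$ lies in the same interval. ∎

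Given an instance of **hitting set**, take the tables $\{z_0\}$ and $\{z_{j,v}:v\in V\}$ for $j\in[k]$. For each $C\in\mathcal C$, require $z_0\le\sum_j\sum_{v\in C}z_{j,v}$. A solution with $k+1$ positive entries has a single $1$ in every table, so it exists exactly if there is a hitting set of size at most $k$. Lemma 2 gives our first theorem.

**Theorem 1.** *On linear instances, deciding $\tau(\Gamma,S)\le k$ is **NP**-hard, and **W[2]**-hard with parameter $k$, even if all slopes are $\mathcal O(m^4)$.*

**The algorithm of [14].** That algorithm stores, for each component, the largest entry cost attainable with a given number of tollbooths. It does not record which players pay the tolls, and this matters after a series composition.

For a counterexample, apply the unary version to one table $\{z_1,z_2\}$, once with the constraint $z_1\le0$ and once with $z_2\le0$. We obtain two states of the same game with 15 edges. They have the same congestions, and every player has the same untolled cost in each parallel-link component. The algorithm reads a state only through these data, so it returns the same tolls for both. By II) and III), each state needs exactly one tollbooth. It must be on $e_2$ for the first state and on $e_1$ for the second.

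## 4 Approximating Atomic MINTB is Hard

By Lemma 2, it remains to construct table systems for which $\sigma$ is either $\kappa$ or very large. We obtain them from formulas over large domains.

**Definition 5.** A *multi-valued formula* $\Phi$ has *features*, each with a finite domain, and *clauses*. A clause is a set of pairs $(Z,v)$, where $Z$ is a feature and $v$ one of its values. We view a partial assignment $y$ as a set of such pairs as well. It satisfies a clause if it contains one of the pairs of the clause.

The table system $\mathcal T_\ell(\Phi)$ has a variable $z_y$ for every assignment $y$ to at most $\ell$ features. Assignments to the same set of features form a table. For every $y$ with $|y|<\ell$, the constraints are
$$z_y=\sum_vz_{y\cup\{(Z,v)\}}\qquad\text{for each feature $Z$ unassigned in $y$},$$
$$z_y\le\sum_{(Z,v)\in C,\ Z\text{ unassigned in }y}z_{y\cup\{(Z,v)\}}\qquad\text{for each clause $C$ not satisfied by $y$}.$$
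Each equation counts as two inequalities. In a given solution, $y$ is *live* if $z_y>0$.

In other words, a solution is a family of probability distributions with consistent marginals, one for each set of at most $\ell$ features, such that
$$\sum_{(Z,v)\in C}\Pr[Z=v\mid y]\ge1\qquad\text{for all clauses $C$ and all live $y$ with $|y|<\ell$}.\tag{3}$$
Restrictions of live assignments are live. A live assignment has a live extension to every larger set of at most $\ell$ features. If $\Phi$ is satisfiable, the restrictions of a satisfying assignment show that $\sigma(\mathcal T_\ell(\Phi))=\kappa$.

A *rule* is a condition on at most three features. We encode it by one clause for each forbidden assignment $y$, consisting of all pairs that contradict $y$. For $\ell\ge4$ this forces $z_y=0$, so live assignments obey all rules.

The next lemma turns one feature with many live values into a nearly linear gap.

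**Lemma 3.** *Let $r,\ell_0\ge4$ and $q\ge2$ be integers, and let $\ell=r\ell_0$. Suppose that $\Phi$ has fewer than $q^2$ features, domains of size at most $q^r$, and at most $q^{3r+3}$ clauses. Then $\mathcal T_\ell(\Phi)$ has at most $q^{2\ell}$ tables and size at most $q^{(r+3)\ell}$. If every solution of $\mathcal T_{\ell_0}(\Phi)$ has a feature with more than $q^{r-2}$ live values, then $\sigma(\mathcal T_\ell(\Phi))\ge q^{(r-3)\ell}/\ell!$.*

*Proof.* There are at most $q^{2\ell}$ sets of at most $\ell$ features, and hence at most $q^{(r+2)\ell}$ variables. Each variable contributes at most $1+2q^2+q^{3r+3}\le q^\ell$ to the size.

Take a solution of $\mathcal T_\ell(\Phi)$ and a live $y$ with $|y|=j\le\ell-\ell_0$. By (3), the distributions conditioned on $y$ form a solution of $\mathcal T_{\ell_0}(\Phi)$. So $y$ has more than $q^{r-2}$ live extensions by one feature. An assignment to $j+1$ features extends only $j+1$ assignments to $j$ features. Starting from the empty assignment, we find at least $q^{(r-2)(\ell-\ell_0)}/\ell!$ live assignments. Finally, $(r-2)(\ell-\ell_0)\ge(r-3)\ell$. ∎

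### A formula for 3-SAT

Let $F$ be a 3-CNF formula on $\nu$ variables without repeated clauses, and fix $r\ge4$. Choose a prime $q$ with $(2r\nu)^r\le q\le2(2r\nu)^r$ and a generator $\gamma$ of $\mathbb F_q^*$. For a string $u\in\{0,1\}^i$ with $i\le\nu$ and for $a\in\mathbb F_q^*$, put
$$P_u(x)=\sum_{j\le i}u_jx^{j-1},\qquad E_a(u)=\big(P_u(a),P_u(\gamma a),\dots,P_u(\gamma^{r-1}a)\big).$$

The formula $\Phi_F$ has features $X_1,\dots,X_\nu\in\{0,1\}$, and features $Y_{i,a}\in\mathbb F_q^r$ for $0\le i\le\nu$ and $a\in\mathbb F_q^*$. The intended value of $Y_{i,a}$ is $E_a(X_1\dots X_i)$. The rules are the clauses of $F$ together with
$$Y_{0,a}=0,\qquad Y_{i,a}=Y_{i-1,a}+X_i\cdot\big(a^{i-1},(\gamma a)^{i-1},\dots,(\gamma^{r-1}a)^{i-1}\big).\tag{4}$$
This formula meets the size assumptions of Lemma 3, and it is satisfiable if $F$ is.

**Lemma 4.** *Let $c=4r+5$ and $\ell_0=2c+1$. If $\mathcal T_{\ell_0}(\Phi_F)$ has a solution in which every feature has at most $q^{r-2}$ live values, then $F$ is satisfiable.*

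*Proof.* Let $\mathcal L_i$ be the set of all $u\in\{0,1\}^i$ such that $E_a(u)$ is a live value of $Y_{i,a}$ for every $a$.

*Step 1: $|\mathcal L_i|\le q^r$.* Let $h=\lfloor q/(r\nu)\rfloor\ge q^{1-1/r}$. For fixed $i$, the features $Y_{i,a}$ together have fewer than $q^{r-1}\le h^r$ live values. Hence some nonzero polynomial $M$ over $\mathbb F_q$ in $r$ variables, of degree less than $h$ in each, vanishes on all these values. For $u\in\mathcal L_i$, the polynomial $M(P_u(x),\dots,P_u(\gamma^{r-1}x))$ vanishes on $\mathbb F_q^*$. Its degree is at most $r(h-1)(\nu-1)<q-1$, so it is zero.

Let $\xi$ be a root of $x^{q-1}-\gamma$ in an extension field. Then $\xi^{q^j}=\gamma^j\xi$, so $\xi$ has $q-1$ distinct conjugates and $u\mapsto P_u(\xi)$ is injective on $\{0,1\}^i$. Moreover $P_u(\gamma^j\xi)=P_u(\xi)^{q^j}$. For $u\in\mathcal L_i$, the element $P_u(\xi)$ is thus a root of $M(x,x^q,\dots,x^{q^{r-1}})$. This polynomial is nonzero because $h\le q$, and its degree is less than $q^r$.

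*Step 2: separating strings.* Two distinct strings of length $i$ have the same value $E_a$ for at most a fraction $\nu/q\le q^{-1/2}$ of all $a$. Given at most $2q^r$ strings, $4r+2$ random choices of $a$ therefore fail to distinguish some pair with probability at most $2q^{2r}q^{-2r-1}<1$. So the strings are *separated* by the intended values of some set of at most $c-3$ features $Y_{i,a}$.

*Step 3: explaining assignments.* *Layer* $i$ consists of $X_1,\dots,X_i$ and all $Y_{i,a}$. A string $u\in\{0,1\}^i$ *explains* an assignment within layer $i$ if the assignment gives each of its features the intended value $u_j$ or $E_a(u)$. We claim that every live assignment to at most $c$ features of layer $i$ is explained by a string in $\mathcal L_i$. For $i=0$ this follows from (4).

Let $i\ge1$, let $y$ be such an assignment, and put $\mathcal L'=\mathcal L_{i-1}\times\{0,1\}$. Take a live extension of $y$ to $X_i$ and to $Y_{i-1,a}$ for each $Y_{i,a}$ assigned in $y$. It has at most $2c+1$ features, of which at most $c$ lie in layer $i-1$. By induction, a string in $\mathcal L_{i-1}$ explains the latter part. Appending the value of $X_i$ and using (4), we obtain:

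$(*)$ Every live assignment to at most $c$ features of layer $i$ is explained by a string in $\mathcal L'$.

By Steps 1 and 2, some set $I$ of at most $c-3$ features $Y_{i,a}$ separates $\mathcal L'$. Extend $y$ to a live assignment $y'$ that also covers $I$. Exactly one $u\in\mathcal L'$ explains $y'|_I$. By $(*)$, every live extension of $y'|_I$ by one feature of layer $i$ is explained by a string in $\mathcal L'$, and that string must be $u$. Applied to restrictions of $y'$, this shows that $u$ explains $y$. Applied to a live extension by any $Y_{i,a}$, it shows that $E_a(u)$ is live. So $u\in\mathcal L_i$, and the claim holds.

*Step 4.* Choose a set $I$ of at most $c-3$ features that separates $\mathcal L_\nu$, and a live assignment to $I$. Exactly one $u\in\mathcal L_\nu$ explains it. For any clause of $F$, take a live extension to the variables of that clause. It satisfies the clause, and by Step 3 it is explained by $u$. Hence $u$ satisfies $F$. ∎

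### A formula for hitting set

For a parameterized reduction, the number of features may depend only on $k$. We therefore replace the polynomials by a small family of hash functions.

**Definition 6.** Functions $h_1,\dots,h_D$ on a set $U$ are *$(K,\rho)$-decodable* if, for every random variable $X$ taking at most $K$ values in $U$, there are maps $\mathrm{dec}_a$ with
$$\sum_{a=1}^D\Pr[\mathrm{dec}_a(h_a(X))\ne X]\le\rho.$$

Part (i) of the next lemma is the usual probabilistic construction of lossless expanders. Part (ii) concatenates it with a greedy code.

**Lemma 5.** *Let $D\ge2$.*

*(i) If $q\ge2^D$ and $|U|\le q^b$, then $D$ uniformly random functions $U\to[q^r]$ are $(q^{r-1},b+2)$-decodable with probability at least $2/3$.*

*(ii) Given $D$, $K$, and a set $V$, one can deterministically construct a number $Q\ge K$ and $(K,56)$-decodable functions $h_1,\dots,h_D:[Q]\times V\to[Q]$. Both $Q$ and the running time are bounded by a computable function of $D$ and $K$ times a fixed polynomial in $|V|$.*

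*Proof.* (i) Fix a set of $i\le q^{r-1}$ points and reveal their $Di$ function values one at a time. A value is a *repeat* if the same function has already taken it. The total number of repeats does not depend on the order. Each value is a repeat with conditional probability at most $1/q$. So the probability of at least $(b+2)i$ repeats is at most $2^{Di}q^{-(b+2)i}\le q^{-(b+1)i}$. There are at most $q^{bi}$ such sets, and $\sum_{i\ge1}q^{-i}\le1/3$. With probability at least $2/3$, every such set thus has at most $(b+2)i$ repeats.

Assume this bound. Order the values of $X$ by their probabilities $p_1\ge p_2\ge\dots$, padded with zeros, and let $\mathrm{dec}_a$ return the first preimage in this order. Let $n_i$ be the number of functions for which the $i$th value is decoded wrongly. Then $n_1+\dots+n_i\le(b+2)i$, and
$$\sum_ip_in_i=\sum_i(p_i-p_{i+1})(n_1+\dots+n_i)\le(b+2)\sum_i(p_i-p_{i+1})\,i=b+2.$$

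(ii) Let $q=\max\{K,2^D\}$. By exhaustive search, find $h'_1,\dots,h'_D:[q^{12}]\to[q^2]$ that satisfy the bound on repeats from (i). They are $(K,14)$-decodable. Let $\beta\ge1$ be minimal with $Q=q^{2\beta}\ge|V|$, so that $Q\le q^2|V|$.

The space $[q^{12}]^\beta$ has $Q^6$ words, and a Hamming ball of radius $\beta/2$ has at most $2^\beta Q^3\le Q^4$. We can therefore greedily assign words at pairwise distance more than $\beta/2$ to the at most $Q^2$ elements of $[Q]\times V$. Let $h_a$ apply $h'_a$ to each coordinate of the assigned word, and identify $[q^2]^\beta$ with $[Q]$.

To decode $X$, decode each coordinate separately and take a nearest assigned word. This fails only if more than $\beta/4$ coordinates are wrong. By Markov's inequality, the failure probabilities sum over $a$ to at most $(4/\beta)\cdot14\beta=56$. ∎

Now take an instance $(V,\mathcal C,k)$ of **hitting set** and functions $h_1,\dots,h_D:[Q]\times V\to[Q]$. The formula $\Phi_{\mathcal C}$ has features $X_1,\dots,X_k\in V$, and a feature $Y_\omega\in[Q]$ for every word $\omega$ over $[D]$ of length at most $k$. Its rules are
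$$Y_\emptyset=1,\qquad Y_{\omega a}=h_a(Y_\omega,X_{|\omega|+1}).$$
Every $C\in\mathcal C$ contributes the clause $\{(X_j,v):j\in[k],\,v\in C\}$. If a hitting set of size at most $k$ exists, $\Phi_{\mathcal C}$ is satisfiable.

**Lemma 6.** *Suppose that the functions are $(K,\rho)$-decodable with $D>\rho k^2$, and that there is no hitting set of size at most $k$. Then in every solution of $\mathcal T_4(\Phi_{\mathcal C})$, some pair $(Y_\omega,X_{|\omega|+1})$ has more than $K$ live assignments.*

*Proof.* Suppose not. Then each such pair can be decoded from $Y_{\omega a}$ with an error probability $\delta(\omega,a)$ whose average over $a$ is at most $\rho/D$. For $j\le|\omega|$, let
$$\mathrm{err}(\omega,j)=\min_{\psi:[Q]\to V}\Pr[X_j\ne\psi(Y_\omega)].$$
Put $i=|\omega|+1$. Decoding the pair gives $\mathrm{err}(\omega a,i)\le\delta(\omega,a)$. For $j<i$, we first decode $Y_\omega$ and then predict $X_j$ from it. The four features $Y_\omega,X_i,Y_{\omega a},X_j$ have a joint distribution, so
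$$\mathrm{err}(\omega a,j)\le\mathrm{err}(\omega,j)+\delta(\omega,a).$$

For a uniformly random $\omega\in[D]^k$, the expectation of $\sum_j\mathrm{err}(\omega,j)$ is thus at most $k^2\rho/D<1$. Fix $\omega$ for which the sum is less than $1$, with optimal predictors $\psi_j$. By averaging, some live value $y$ of $Y_\omega$ satisfies
$$\sum_j\Pr[X_j\ne\psi_j(y)\mid Y_\omega=y]<1.$$
Some $C\in\mathcal C$ contains none of $\psi_1(y),\dots,\psi_k(y)$. Then $\sum_j\Pr[X_j\in C\mid Y_\omega=y]<1$, contradicting (3). ∎

We can now prove the main result.

**Theorem 2.** *Fix $0<\varepsilon<1/2$ and a computable function $g$ with $g(k)\ge k$. On linear instances $(\Gamma,S)$ with $m$ edges and slopes given in binary, the following hold.*

*(a) It is **NP**-hard to distinguish $\tau(\Gamma,S)\le m^\varepsilon$ from $\tau(\Gamma)>m^{1-\varepsilon}$.*

*(b) It is **W[2]**-hard with parameter $k$ to distinguish $\tau(\Gamma,S)\le k$ from $\tau(\Gamma)>g(k)$.*

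*(c) It is **W[2]**-hard with parameter $k$, under randomized reductions with one-sided error, to distinguish $\tau(\Gamma,S)\le k$ from $\tau(\Gamma)>m^{1-\varepsilon}$.*

*If $\tau(\Gamma)$ is replaced by $\tau(\Gamma,S)$, all three statements hold even for slopes in $\mathcal O(m^4)$.*

*Proof.* In each part we construct a table system and apply Lemma 2. The binary version gives (a)–(c), and the unary version gives the last statement. Yes-instances always yield $\sigma=\kappa$, and $\kappa$ is the new parameter in (b) and (c). Fix an integer $r\ge6/\varepsilon$.

(a) Take $\mathcal T_\ell(\Phi_F)$ with $\ell=r\ell_0$ and $\ell_0$ from Lemma 4. Repeat a constraint until the size is exactly $N=q^{(r+3)\ell}$, which is polynomial in $\nu$. Then $\kappa\le N^{2/(r+3)}\le m^\varepsilon$. If $F$ is unsatisfiable, Lemmas 3 and 4 give
$$\min\{\sigma,N+1\}\ge N^{1-6/(r+3)}/\ell!>(9N)^{1-\varepsilon}\ge m^{1-\varepsilon}\tag{5}$$
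once $q$ exceeds a constant. Adding unused variables to $F$ ensures this.

(b) Let $D=57k^2$. The number $\kappa$ of tables of $\mathcal T_4(\Phi_{\mathcal C})$ depends only on $k$. Use the functions of Lemma 5(ii) with $K=g(\kappa)$. This is a parameterized reduction. For a no-instance, Lemma 6 gives $\sigma>K$, and we also have $N\ge Q\ge K$.

(c) Let $D=(r+4)k^2$. Let $q$ be the least power of two that exceeds $|V|$, $|\mathcal C|$, $2^D$, the number of features of $\Phi_{\mathcal C}$, and the constant needed for (5). Choose random functions $[q^r]\times V\to[q^r]$. By Lemma 5(i), they are $(q^{r-1},r+3)$-decodable with probability at least $2/3$.

Take $\mathcal T_\ell(\Phi_{\mathcal C})$ with $\ell=4r$, padded as in (a). Its size is polynomial in $q$, and $\kappa$ depends only on $k$ and $\varepsilon$. For a no-instance and decodable functions, Lemma 6 shows that in every solution of $\mathcal T_4(\Phi_{\mathcal C})$ some $Y_\omega$ has more than $q^{r-1}/|V|\ge q^{r-2}$ live values. So Lemma 3 applies with $\ell_0=4$ and yields (5). ∎

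Since $\tau(\Gamma)\le\tau(\Gamma,S)$, these gaps apply both to **MINTB** and to implementing the given state.

**Corollary 1.** *On linear instances, neither $\tau(\Gamma)$ nor $\tau(\Gamma,S)$ can be approximated within $m^{1-\varepsilon}$ in polynomial time for any $\varepsilon>0$, unless **P** = **NP**. Neither has a fixed-parameter approximation whose ratio is a computable function of the number of tollbooths, unless **FPT** = **W[2]**.*

## 5 Atomic MINTB on General Graphs is $\Delta_2^p$-Complete

We now consider the problem without a given state. Cost functions are tables of integers in binary. The upper bounds here and in Section 6 use a standard linear program.

**Lemma 7.** *In any game, given a state $S$ and an edge set $E'$, one can in polynomial time find tolls supported in $E'$ that implement $S$, or decide that none exist.*

*Proof.* For player $i$, give edge $e$ the length $l(e)+\theta_e$ if he uses it and $l^+(e)+\theta_e$ otherwise. His path must be a shortest one. This holds exactly if there are node potentials that differ along each edge by at most its length, and between his terminals by the length of his path. These conditions are linear in the tolls and potentials. ∎

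Krentel [12] proved that determining the last bit of the lexicographically largest satisfying assignment of a Boolean formula, taken as $0$ if there is none, is $\Delta_2^p$-complete. We use the following form: given a satisfiable CNF formula $F$ on $x_1,\dots,x_\nu$ and an index $j$, does its largest satisfying assignment have $x_j=1$? To obtain this form, add a leading variable whose value $0$ admits just the all-zero assignment, and put the auxiliary variables of the CNF conversion last.

Add the clauses $x_i\vee\bar x_i$ for all $i$, and let $\mu$ be the resulting number of clauses. Give the literals the weights
$$w(x_i)=(\mu+1)2^\nu,\qquad w(\bar x_i)=(\mu+1)(2^\nu+2^{\nu-i}).$$
A set of literals that meets all clauses has at least $\nu$ elements. If it has exactly $\nu$, it is a satisfying assignment and is lighter than every set of more than $\nu$ literals. So the lightest such set $H^*$ is the largest satisfying assignment, and every other one is heavier by at least $\mu+1$.

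Let $W>\mu$ be the total weight, and put $B=(\mu+3)W$. The graph has nodes $s$ and $t$, a node for each literal $u$, and a node for each clause $C$. There are $2\nu+\mu$ players from $s$ to $t$, and three kinds of edges.

- Each edge $\{s,u\}$ costs $0$ for one player and $w(u)$ for more.
- For $u\in C$, the *middle edge* $\{u,C\}$ has constant cost $B-w(u)$, increased by $1$ if $u=\bar x_j$.
- Each edge $\{u,t\}$ or $\{C,t\}$ costs $0$ for one player and $(\mu+1)B$ for more.

Call a state *regular* if every edge at $t$ carries one player and all paths have the form $s,u,t$ or $s,u,C,t$. We speak of literal players and clause players accordingly. Let $H$ be the set of literals visited by clause players. It meets all clauses. A clause player pays $B$, or $B+1$ if he visits $\bar x_j$. The player of literal $u$ pays $w(u)$ if $u\in H$ and nothing otherwise. So the social cost lies between $\mu B+w(H)$ and $\mu B+w(H)+\mu<\mu B+2W$.

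An irregular state either overloads an edge at $t$ or uses middle edges at least $\mu+1$ times. It thus costs at least $(\mu+1)(B-W)=\mu B+2W$. A regular state with $H=H^*$ exists, so every social optimum is regular and has $H=H^*$.

If $\bar x_j\in H^*$, then in every social optimum the player of the clause $x_j\vee\bar x_j$ pays $B+1$. He would pay $B$ by going through $x_j$. So no social optimum is an equilibrium.

If $x_j\in H^*$, every clause player pays $B$ and every literal player pays at most $W$. Moving to another edge at $t$ costs at least $(\mu+1)B$. Any other deviation of a literal player uses a middle edge and costs at least $B-W\ge W$. A deviation of a clause player with one middle edge costs at least $B$, since he shares his first edge with a literal player. With three or more middle edges he pays at least $3(B-W)\ge B$. So every social optimum is an equilibrium.

Hence $\tau(\Gamma)=0$ exactly if $x_j\in H^*$.

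For membership in $\Delta_2^p$, compute the optimal social cost by binary search with an **NP** oracle. Then ask whether some state of that cost can be implemented on some set of at most $k$ edges. By Lemma 7, this is one more **NP** query. We have proved the following.

**Theorem 3.** *For atomic network congestion games with integer costs in binary, deciding $\tau(\Gamma)\le k$ is $\Delta_2^p$-complete. Hardness holds for symmetric games and $k=0$. In particular, the problem is not in **NP** unless **NP** = **coNP**.*

## 6 Upper Bounds for Implementing a State

For a given state, the exponent in Theorem 2 and the class **W[2]** in Theorem 1 are the right ones.

**Theorem 4.** *(a) In any game, an implementable state $S$ can be implemented in polynomial time with $\mathcal O(m/\log m)\cdot\tau(\Gamma,S)$ tollbooths.*

*(b) For symmetric games on series-parallel graphs with integer costs in unary, deciding $\tau(\Gamma,S)\le k$ is **W[2]**-complete with parameter $k$.*

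*Proof.* (a) Split the edges into $\lceil\log_2m\rceil$ groups of nearly equal size. Apply Lemma 7 to every union of groups and keep the best result. The support of an optimal toll vector lies in at most $\tau(\Gamma,S)$ groups.

(b) Hardness is Theorem 1. For membership we use the following fact [6, Chapter 7]. Deciding whether a finite relational structure satisfies a sentence $\exists x_1\dots\exists x_r\forall y\,\psi$, with $\psi$ quantifier-free, is in **W[2]** when parameterized by the length of the sentence.

*Bounding the numbers.* Assume $1\le k\le m$, and let $C=1+\sum_el^+(e)$. For a fixed set of $k$ edges, Lemma 1 describes the implementing tolls by linear inequalities. Their coefficients lie in $\{0,\pm1\}$, and their constants are integers of absolute value at most $C$. If this polyhedron in $\mathbb R^k_{\ge0}$ is nonempty, it has a vertex. By Cramer's rule, the coordinates of a vertex are at most $k!\,C$ and have denominators at most $k!$. After multiplying all costs by $(k!)!$, integer tolls therefore suffice, and all relevant sums are at most $B=(k!)!\,(k\cdot k!+1)\,C$.

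*The existential variables.* Take a binary parse tree whose leaves are the edges. The universe consists of its nodes, the pairs of a player and a node, and the numbers $0,\dots,B$. The sentence guesses distinct edges $e_1,\dots,e_k$ and a number $\theta_J$ for every $J\subseteq[k]$. For nonempty $J$ it also guesses a node $H_J$ and a number $\lambda_J$. With relations for addition and lowest common ancestors, it checks that $\theta_J=\sum_{j\in J}\theta_{\{j\}}$ and that $H_J$ is the lowest common ancestor of the $e_j$ with $j\in J$. The toll on $e_j$ is $\theta_{\{j\}}$.

*Checking entry costs.* For a node $H$, let $J(H)=\{j:e_j\text{ lies in }H\}$. If $J(H)$ is empty, $\lambda^\theta(H)$ depends only on $H$. Otherwise it can be computed from $H$, $H_{J(H)}$, and $\lambda^\theta(H_{J(H)})$, since all edges of $H$ outside $H_{J(H)}$ are untolled.

For $J=\{j\}$, one atomic formula checks $\lambda_J=l^+(e_j)+\theta_J$. For $|J|\ge2$, we distinguish cases according to the index sets $J'$ and $J''$ of the two children of $H_J$. This is quantifier-free, given relations stating that an edge lies in the left or right child of a node. In each case, one atomic formula in $(H_J,\lambda_J,H_{J'},\lambda_{J'},H_{J''},\lambda_{J''})$ checks that $\lambda_J$ is the sum or the minimum of the children's entry costs, as appropriate. By induction on the height, these conditions force $\lambda_J=\lambda^\theta(H_J)$.

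*Checking the equilibrium.* The universal variable ranges over the pairs $y=(i,H)$, where $H$ is a branch of a parallel composition used by player $i$. We distinguish cases according to the set $J$ of indices of the guessed edges that $i$ uses in $H$, and the index set $J'$ of the sibling of $H$. The condition of Lemma 1 is then an atomic formula in $(y,\theta_J,H_{J'},\lambda_{J'})$, or in $(y,\theta_J)$ if $J'$ is empty.

All relations have arity at most six and can be listed in time polynomial in $B$ and the input size. The sentence depends only on $k$. ∎

## 7 Conclusion

The hardness of atomic **MINTB** does not depend on many commodities, on a complicated graph, or on the search for an optimum. In symmetric linear games on series-parallel graphs, implementing a given social optimum is **NP**-hard to approximate within $m^{1-\varepsilon}$. It is also **W[2]**-hard to approximate within any computable function of the number of tollbooths. This separates the atomic problem from the non-atomic one, which is polynomial on these graphs [3]. On general graphs with binary costs and no given state, the problem is $\Delta_2^p$-complete.

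Two questions remain. Theorem 2(c) uses randomness only to choose the functions of Lemma 5(i), so an explicit construction of them would make it deterministic. Our games also have many players, and we do not know the complexity of implementing a given state on series-parallel graphs when their number is fixed.
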